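# Smoothed Coordinate Descent for MAP Inference: Tight Lower Bounds for All Schedules and Temperatures

Claude

*Autonomous unpublished manuscript*

*The linear programming (LP) relaxation of the MAP problem is often solved by smoothing it with entropy terms and running block coordinate minimization on the dual. For models with $n$ variables and bounded degrees, arities, label sets and potentials, the greedy schedule reaches accuracy $\epsilon$ per variable in $O(n/\epsilon^2)$ message updates. We show that this worst-case rate cannot be improved by the choice of schedule, by varying the temperature, or by minimizing over blocks whose treewidth is as large as a small constant times $n$. The lower bound applies to every run that starts from zero messages and, in each step, gives all entropy terms the same weight. The hard models have binary variables, factors of large constant arity and a tight LP relaxation. An accelerated gradient method solves them with $O(n/\epsilon)$ updates. For blocks of constant size, the lower bound already holds for attractive pairwise chains.*

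## 1.1 Introduction

A standard way to bound the best score of a graphical model is to solve the dual of its LP relaxation. The dual variables are messages between factors and variables, and minimizing over a few of them at a time gives simple algorithms such as max-sum diffusion (Werner, 2007). These algorithms can stop at suboptimal points. Adding entropy terms to the primal makes the dual differentiable and restores global convergence (Johnson et al., 2007; Hazan and Shashua, 2010).

Meshi et al. (2012, 2014) bounded the convergence rate of the smoothed method. For sparse models with bounded potentials, their analysis of the greedy schedule gives $O(n/\epsilon^2)$ updates for an error of $\epsilon n$. Accelerated gradient methods depend on the accuracy only through $1/\epsilon$ (Jojic et al., 2010; Savchynskyy et al., 2011). Yet coordinate minimization was much faster in the experiments of Meshi et al. It is thus natural to ask whether the extra factor of $1/\epsilon$ belongs to the method or to the way it is tuned and analyzed.

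There are three things to tune. The first is the *schedule*, which can be cyclic, random, greedy, or designed with full knowledge of the model. The second is the *block*, which can be one message, a star, or an entire spanning tree, as in the unsmoothed method of Sontag and Jaakkola (2009). Meshi et al. (2014) leave the effect of block size as an open problem, and Lee et al. (2020) obtain bounds of the same order for single messages and for stars. The third is the *temperature*, which is often lowered during the run (Johnson et al., 2007; Savchynskyy et al., 2012).

We show that no combination of these choices improves the worst-case rate, unless the blocks have treewidth proportional to $n$. For every small $\epsilon$ and every $n\ge 1/\epsilon$, we construct one model on which all such runs from zero messages need $\Omega(n/\epsilon^2)$ updates. The temperature may go up and down arbitrarily. A block is charged only for its size, however expensive it is to minimize over it. The greedy method with the smallest blocks and a fixed temperature is therefore optimal in this class up to a constant factor, and the whole class is slower than accelerated methods in the worst case.

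We are not aware of an earlier lower bound of this kind for smoothed MAP inference. First-order oracle bounds cannot provide it, since they also apply to accelerated methods, including accelerated block methods (Lee et al., 2020; Podlipnova et al., 2026). Sun and Ye (2021) prove lower bounds for coordinate descent on quadratics, for the cyclic order. The closest results concern *controlled diffusion*: moving mass a distance $L$ along a line takes $\Omega(L^3)$ local moves in any order (Paterson et al., 2009; Florescu et al., 2018). Our bound for chains follows their energy method. That method does not suffice for the main result. One tree block covers a whole chain, and on other graphs the updates are nonlinear and minimize a different function at each temperature. We instead use inequalities that hold at all temperatures simultaneously.

The next two sections define the objective and the class of algorithms. We then state the lower bounds, prove them for small and for large blocks, and compare with methods outside the class.

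## 1.2 MAP and the Smoothed Dual

A model has $n$ discrete variables, a set of factors $c$, and a score

$$f(x)=\sum_c\theta_c(x_c)+\sum_i\theta_i(x_i).$$

Let $P^*$ be the value of its LP relaxation over the local marginal polytope, so that $\max_x f(x)\le P^*$. The dual has one *message* $\delta_{ci}(\cdot)$ for each edge $(c,i)$ of the factor graph. Its objective is

$$U(\delta)=\sum_c\max_{x_c}\Big(\theta_c(x_c)-\sum_{i\in c}\delta_{ci}(x_i)\Big)+\sum_i\max_{x_i}\Big(\theta_i(x_i)+\sum_{c\ni i}\delta_{ci}(x_i)\Big),\tag{1.1}$$

and $\min_\delta U(\delta)=P^*$.

For an inverse temperature $\tau>0$, the smoothed dual $F_\tau$ replaces each $\max_x v(x)$ in Eq. (1.1) by $\frac1\tau\log\sum_x e^{\tau v(x)}$. Let $H_{\max}$ be the sum, over factors and variables, of the logarithm of the number of configurations. Then

$$U(\delta)\le F_\tau(\delta)\le U(\delta)+H_{\max}/\tau.\tag{1.2}$$

A family of models is *bounded* if the number of labels, the arities, the number of factors containing a variable, and the absolute values of the potentials are all $O(1)$. In this case $H_{\max}=O(n)$. We call $\delta$ *$\epsilon$-accurate* if

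$$U(\delta)\le P^*+\epsilon n.$$

By Eq. (1.2), measuring accuracy with $U$ rather than $F_\tau$ only strengthens a lower bound.

## 1.3 Block Minimization Algorithms

A *block* is a set $S$ of messages. Its *width* is the treewidth of the subgraph of the factor graph formed by the edges in $S$. Some common choices are:

- **Single message.** This is the smoothed max-sum diffusion (MSD) update.
- **Star.** The block contains all messages into one variable.
- **Tree.** The block contains all messages on a spanning forest. It has width one, although its size can be of order $n$.

A *run* starts from $\delta^0=0$. In step $t$ it chooses a block $S_t$ and a value $\tau_t>0$. It obtains $\delta^t$ by minimizing $F_{\tau_t}$ exactly over the messages in $S_t$, with the others fixed as in $\delta^{t-1}$. The choices are arbitrary, so adaptive and randomized rules are included. The *work* of a run of $T$ steps is $\sum_{t\le T}|S_t|$.

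The following upper bound is due to Meshi et al. (2014). We restate it in our normalization.

**Proposition 1.1.** *On bounded models, greedy MSD with a fixed $\tau=\Theta(1/\epsilon)$ reaches an $\epsilon$-accurate point with work $O(n/\epsilon^2)$.*

*Proof.* Take $\tau=2H_{\max}/(\epsilon n)$. Theorem 1.2 and Proposition 1.4 of Meshi et al. (2014) give $F_\tau(\delta^T)-\min F_\tau\le 4\tau B_1^2/T$, where $B_1$ bounds the $\ell_1$ distance of the iterates from a minimizer.

We may normalize each message to have mean zero. Then each variable term of Eq. (1.1) is at least $-O(1)$, and the term of factor $c$ is at least $\sum_{i\in c}\max_{x_i}(-\delta_{ci}(x_i))-O(1)$. Hence $F_\tau(\delta)\le F_\tau(0)=O(n)$ implies $\|\delta\|_1=O(n)$, and so $B_1=O(n)$. The claim follows from Eq. (1.2). □

## 1.4 Dual Convergence Lower Bounds

Our main result matches Proposition 1.1.

**Theorem 1.2.** *There are absolute constants $\kappa,\epsilon_0>0$ such that for every $0<\epsilon\le\epsilon_0$ and $n\ge1/\epsilon$ there is a model with the following properties.*

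1. *It has $n$ binary variables, each in at most two factors. Its arities are at most $10^4$, and its potentials are integers of absolute value at most $10^4$. Its LP relaxation is tight.*
2. *Every run with blocks of width at most $\kappa n$ that reaches an $\epsilon$-accurate point has at least $\kappa/\epsilon^2$ steps and work at least $\kappa n/\epsilon^2$.*

For small blocks, a much simpler model suffices.

**Theorem 1.3.** *For all sufficiently small $\epsilon$ and all $n\ge1/\epsilon$, there is a bounded model on $n$ binary variables, consisting of attractive pairwise chains, with the following property. Every run with blocks of size at most $b$ needs work $\Omega(n/(b^2\epsilon^2))$ to reach an $\epsilon$-accurate point.*

We first describe a family of models used in both proofs.

### 1.4.1 Orientation Models

Take a graph in which every vertex has even degree. We allow *open* edges, which have only one endpoint. Each edge is a binary variable that specifies its direction, and each vertex is a factor.

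A *half-edge* $h$ is a vertex together with an incident edge. We write $h\in v$ if its vertex is $v$, and $\bar h$ for the other half of the same edge. Set $s_h=1$ if the edge points away from $v$, and $s_h=-1$ otherwise. The potential of vertex $v$ is

$$\theta_v(s)=-\Big|\sum_{h\in v}s_h\Big|.$$

An open edge with half-edge $h$ has unary potential $-s_h$. All other unary potentials are zero.

Messages correspond to half-edges. Up to an additive constant, which affects neither $U$ nor $F_\tau$, the message on $h$ is $y_hs_h$ for a real number $y_h$. For an open edge we introduce a virtual half-edge $\bar h$ with the fixed value $y_{\bar h}=1$. Eq. (1.1) becomes

$$U(y)=\sum_v\max_s\Big(\theta_v(s)-\sum_{h\in v}y_hs_h\Big)+\sum_{\text{edges }\{h,\bar h\}}|y_h-y_{\bar h}|.\tag{1.3}$$

**Lemma 1.4.** *In an orientation model, $\max_x f(x)=P^*=0$. The term of $v$ in Eq. (1.3) is at least $|y_h-y_{h'}|$ for all distinct $h,h'\in v$.*

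*Proof.* At $y\equiv1$ every term of Eq. (1.3) is zero, so $P^*\le0$. Join the free ends of the open edges at a new vertex. All degrees are then even, so there is an orientation that is balanced at every vertex. Its score is zero.

For the second claim, take $s_h=-s_{h'}$ with the sign that contributes $|y_h-y_{h'}|$. Choose the remaining signs to sum to zero, and reverse all of them if their contribution is negative. □

Thus the messages start at zero and must rise to about one. The only source of this movement is at the open edges.

### 1.4.2 The Updates at an Arbitrary Temperature

Fix $h\in v$, and let $a=y_{v\setminus h}$ list the other messages at $v$. Define

$$m_\tau(a)=\frac1{2\tau}\log\frac{\sum_{s:\,s_h=1}\exp\big(\tau\theta_v(s)-\tau\sum_{i\ne h}a_is_i\big)}{\sum_{s:\,s_h=-1}\exp\big(\tau\theta_v(s)-\tau\sum_{i\ne h}a_is_i\big)}.$$

Under the factor marginal $\mu_v(s)\propto\exp(\tau\theta_v(s)-\tau\sum_{i\in v} y_is_i)$ we have

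$$\mathbb E[s_h]=\tanh\big(\tau(m_\tau(y_{v\setminus h})-y_h)\big).\tag{1.4}$$

Also $\partial F_\tau/\partial y_h=\tanh(\tau(y_h-y_{\bar h}))-\mathbb E[s_h]$. So after a block has been minimized, every $h$ in the block satisfies

$$y_h=\tfrac12\,y_{\bar h}+\tfrac12\,m_\tau(y_{v\setminus h}).\tag{1.5}$$

The next lemma limits how far a few large messages can pull up the others. Its bound does not depend on $\tau$. We write $u_+=\max(u,0)$.

**Lemma 1.5.** *Let $v$ have even degree $D$, and let $\tau>0$. Then $m_\tau$ is nondecreasing in each argument, and $m_\tau(0)=0$. If $\lambda\ge0$, $1\le r\le D/2$, and at most $r$ entries of $a$ exceed $\lambda$, then*

$$m_\tau(a)\le \lambda+\frac1{D-r}\sum_i(a_i-\lambda)_+.\tag{1.6}$$

The proof is in the Appendix.

### 1.4.3 Small Blocks

*Proof of Theorem 1.3.* Consider a path of $L$ vertices with an open edge at each end. If all edge directions are measured from left to right, this is an attractive pairwise chain with $L+1$ variables. Number its half-edges $1,\dots,2L$, so that the virtual values are $y_0=y_{2L+1}=1$.

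For $D=2$, Lemma 1.5 gives $m_\tau(a)\le a_+$. After step $t$, Eq. (1.5) therefore implies

$$(y_l)_+\le\tfrac12(y_{l-1})_++\tfrac12(y_{l+1})_+\qquad\text{for all } l\in S_t.$$

Define a comparison sequence by $z^0_l=|1-2l/(2L+1)|$. Let $z^t$ agree with $z^{t-1}$ outside $S_t$ and satisfy $z^t_l=(z^t_{l-1}+z^t_{l+1})/2$ on $S_t$. The discrete maximum principle gives $(y^t)_+\le z^t$ by induction.

By Lemma 1.4, $U(y)\ge2(1-\min_l y_l)$. If $U(y^T)\le1/2$, then $\sum_{l=1}^{2L}z_l^T\ge3L/2$, whereas $\sum_{l=1}^{2L}z^0_l\le L$. So the increments $\Delta^t=z^t-z^{t-1}$ satisfy $\sum_t\|\Delta^t\|_1\ge L/2$.

Let $\mathcal E(z)=\sum_l(z_{l+1}-z_l)^2$. Since $z^t$ minimizes this quadratic over $S_t$, we have $\mathcal E(z^{t-1})-\mathcal E(z^t)=\mathcal E(\Delta^t)$. Hence $\sum_t\mathcal E(\Delta^t)\le\mathcal E(z^0)\le2/L$.

Every index is within distance $|S_t|$ of a zero of $\Delta^t$. Thus $\|\Delta^t\|_\infty^2\le|S_t|\,\mathcal E(\Delta^t)$, and $\|\Delta^t\|_1\le b\sqrt{|S_t|\,\mathcal E(\Delta^t)}$. The Cauchy–Schwarz inequality now yields

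$$\sum_t|S_t|\ge\frac{L^3}{8b^2}.$$

Finally, set $L+1=\lfloor1/(8\epsilon)\rfloor$ and take $J=\lfloor n/(L+1)\rfloor\ge4\epsilon n$ disjoint copies, adding isolated variables with zero potential to reach $n$. Every copy contributes a nonnegative amount to $U$. At an $\epsilon$-accurate point, at least half of them contribute at most $1/2$. The work is thus at least $JL^3/(16b^2)=\Omega(n/(b^2\epsilon^2))$. □

## 1.5 Large Blocks

We now prove Theorem 1.2. The model has an expanding *core*, which a block of small width cannot move as a whole. The core is connected to the open edges by *feeders*, which weaken the pull of those edges to order $\epsilon^2$ per core vertex at every temperature.

### 1.5.1 The Model

Let $D=10^4$ and $d=D-1$. Let $L=3^K$ be the largest power of three with $L\le1/(30000\,\epsilon)$. Let $N$ be the largest multiple of $2L$ with $5002N\le n$. Since $n\ge1/\epsilon$,

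$$L>\frac1{90000\,\epsilon},\qquad N\ge\frac n{10^4},\qquad \epsilon n\le\frac N{2L}.\tag{1.7}$$

The core is a simple $d$-regular graph on $N$ vertices whose adjacency matrix $A$ satisfies

$$\big\|A-\tfrac dN\mathbf 1\mathbf 1^\top\big\|\le2\sqrt d.\tag{1.8}$$

Here and below, $\|\cdot\|$ is the Euclidean or spectral norm. Such a graph exists when $\epsilon_0$ is small enough. Indeed, for fixed $d$, a random $d$-regular graph has all nontrivial eigenvalues at most $2\sqrt{d-1}+o(1)$ in absolute value with high probability (Friedman, 2008; Bordenave, 2020).

Give the core vertices height zero, and divide them into $N/L$ groups of size $L$. Above each group, build a feeder as follows:

- The group forms the leaves of a complete ternary tree, whose other vertices are new and have heights $1,\dots,K$.
- Above the root is a path of new vertices, with heights $K+1,\dots,K+L$.
- The last vertex of the path has an open edge.

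The resulting degrees are $D$, four and two, so this defines an orientation model. It has at most $dN/2+5N/2=5002N$ variables. We add isolated variables with zero potential to reach $n$. Together with Lemma 1.4, this proves part 1 of the theorem.

Each vertex has one *upper* half-edge, which leads toward the open edge of its feeder. For a core vertex $v$ we call it the *port* $p(v)$. A vertex of height $j\ge1$ also has $k_j$ *lower* half-edges, where $k_j=3$ for $j\le K$ and $k_j=1$ otherwise.

### 1.5.2 Running Maxima

Fix a run, and let

$$Y_h^t=\max_{t'\le t}y_h^{t'}\ge0.$$

This value is either zero or was attained in a step whose block contained $h$. By Eq. (1.5) and monotonicity, every non-virtual half-edge $h\in v$ satisfies, at all times,

$$Y_h\le\tfrac12Y_{\bar h}+\tfrac12\sup_{\tau>0}m_\tau(Y_{v\setminus h}).\tag{1.9}$$

For a core vertex $v$, let $Z_v$ be the average of the $D/2$ largest values $Y_h$ with $h\in v$. For any other vertex, let $Z_v$ be the maximum of $Y$ over its lower half-edges. Each $Z_v$ is nonnegative and nondecreasing in time.

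If $h\in v$ belongs to a core vertex or is an upper half-edge, then

$$Y_h\le\tfrac12Y_{\bar h}+\tfrac12Z_v.\tag{1.10}$$

For a core vertex, this follows from Lemma 1.5 with $r=D/2$ and $\lambda$ equal to the $(D/2)$-th largest entry of $Y_{v\setminus h}$. For any other vertex, take $\lambda=Z_v$.

If $h$ is a lower half-edge of a vertex $v$ of height $j$, and $h^+$ is the upper half-edge of $v$, then $r=1$ and $\lambda=Z_v$ give

$$Y_h\le\tfrac12Y_{\bar h}+\tfrac12\max\Big\{Z_v,\ \Big(1-\frac1{k_j}\Big)Z_v+\frac1{k_j}Y_{h^+}\Big\}.\tag{1.11}$$

### 1.5.3 Analysis of the Feeders

We measure progress with two vectors indexed by the core vertices:

$$g_v=2^{L^2Z_v},\qquad u_v=2^{L^2Y_{p(v)}}.$$

The next bound holds no matter how much work is spent in the feeders.

**Lemma 1.6.** *At all times, $\|u\|\le8\|g\|$.*

*Proof.* We construct an upper bound $\phi$ on $Y$ within one feeder. Regard its virtual half-edge as the lower half-edge of a virtual vertex of height $K+L+1$. Give each core vertex $v$ a fictitious lower half-edge with $Y$-value $Z_v$. Assign *level* $2j-1$ to the lower half-edges at height $j$, and level $2j$ to the upper ones.

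Define numbers $R_l$ by $R_{-1}=0$ and

$$R_{2j}-R_{2j-1}=R_{2j+1}-R_{2j}=3^{\min(j,K)},\qquad 0\le j\le K+L.$$

Then $R_0=1$, $R_{2j-1}=3^j-1$ for $j\le K$, and $R_{2(K+L)+1}\ge2L^2$. For $j\ge1$ we also have

$$R_{2j}-R_{2j-1}=k_j(R_{2j-1}-R_{2j-2}).\tag{1.12}$$

Let $M_v$ be the maximum of $Z$ over the core vertices at or below $v$. For the virtual vertex, use the larger of this maximum and one.

We assign an affine function $\ell_v$ to each vertex, from the top down. For the virtual vertex it is the constant $M_v$. If $v$ has height $j$ and parent $v^+$, it is determined by

$$\ell_v(0)=M_v,\qquad \ell_v(R_{2j+1})=\ell_{v^+}(R_{2j+1}).$$

The slope of $\ell_v$ exceeds that of $\ell_{v^+}$ by $(M_{v^+}-M_v)/R_{2j+1}\ge0$. So all slopes are nonnegative, and $\ell_v\le\ell_{v^+}$ on $[0,R_{2j+1}]$. For $h\in v$ of level $l$, put $\phi_h=\ell_v(R_l)$.

Now evaluate the right-hand sides of Eqs. (1.10) and (1.11) at $\phi$, reading $Z_v$ as the maximum over the lower half-edges of $v$. For an upper half-edge at height $j$, the result is

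$$\tfrac12\ell_v(R_{2j+1})+\tfrac12\ell_v(R_{2j-1})=\phi_h.$$

For a lower half-edge, Eq. (1.12) shows that the result is at most

$$\tfrac12\ell_v(R_{2j-2})+\tfrac12\ell_v\Big(R_{2j-1}+\frac{R_{2j}-R_{2j-1}}{k_j}\Big)=\phi_h.$$

We claim that $Y\le\phi$. This holds on the fictitious and virtual half-edges. Suppose that $\eta=\max_h(Y_h-\phi_h)>0$, and take a maximizer $h$ of least level. Both right-hand sides are monotone and commute with adding a constant. Each also puts weight one half on a term that involves only levels below that of $h$, where $Y-\phi<\eta$. This gives $Y_h<\phi_h+\eta$, a contradiction.

For a core vertex $v$, let $M_j(v)$ be the value of $M$ at its ancestor of height $j$. The value of $M$ is constant along the path above the root, and rises by at most one at the virtual vertex. Summing the slope increments gives

$$Y_{p(v)}\le\ell_v(1)\le M_0(v)+\sum_{j=1}^K\frac{M_j(v)-M_{j-1}(v)}{3^j-1}+\frac1{L^2}=\sum_{j=0}^K\pi_jM_j(v)+\frac1{L^2}.$$

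Here the $\pi_j$ are nonnegative, sum to one, and satisfy $\pi_j\le\frac32\,3^{-j}$. By convexity, $u_v\le2\sum_j\pi_j2^{L^2M_j(v)}$.

The vector $(2^{L^2M_j(v)})_v$ is obtained from $g$ by taking maxima within disjoint groups of size $3^j$. Its norm is therefore at most $3^{j/2}\|g\|$. Hence $\|u\|\le3\sum_{j\ge0}3^{-j/2}\|g\|\le8\|g\|$. □

### 1.5.4 Analysis of the Core

Let $w=\lfloor N/125000\rfloor$. The following consequence of expansion is proved in the Appendix.

**Lemma 1.7.** *If a subgraph $G$ of the core has treewidth less than $w$, then its adjacency matrix satisfies $\|A_G\|\le D/8$.*

For an interval of consecutive steps, call a core edge *active* if each of its two half-edges belongs to some block used in the interval.

**Lemma 1.8.** *Suppose that the active edges of an interval form a graph $G$ of treewidth less than $w$. Then $\|g\|$ grows by a factor of at most four during the interval.*

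*Proof.* We use primes for values at the end of the interval, and no primes for values just before it. Let $h\in v$ lie on the core edge $vx$. Applying Eq. (1.10) to both halves of the edge gives

$$Y_h\le\tfrac23Z_v+\tfrac13Z_x,\qquad Y'_h\le\tfrac23Z'_v+\tfrac13Z'_x.\tag{1.13}$$

Let $\tilde Z_{vx}=Z'_x$ if $vx$ is active, and $\tilde Z_{vx}=Z_x$ otherwise. We claim that

$$Y'_h\le\tfrac23Z'_v+\tfrac13\tilde Z_{vx}.\tag{1.14}$$

For an active edge this is the second inequality in Eq. (1.13). If $h$ is in no block of the interval, then $Y'_h=Y_h$, and it follows from the first. If $\bar h$ is in no block, then

$$Y'_h\le\tfrac12Y_{\bar h}+\tfrac12Z'_v\le\tfrac13Z_x+\tfrac16Z_v+\tfrac12Z'_v,$$

which again implies the claim.

The differences $Y'_h-Z'_v$ sum to zero over the $D/2$ half-edges that define $Z'_v$. Substitute Eq. (1.14) for those that lie on core edges. This shows that $Z'_v$ is at most a weighted average of some values $\tilde Z_{vx}$, each with weight one, and possibly $Y'_{p(v)}$, with weight three. The total weight is at least $D/2$. Exponentiating and using convexity gives the entrywise bound

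$$g'\le\frac2D\big(A_Gg'+Ag+3u'\big).$$

By Lemmas 1.6 and 1.7,

$$\|g'\|\le\Big(\frac14+\frac{48}D\Big)\|g'\|+2\|g\|\le\tfrac12\|g'\|+2\|g\|.\qquad\square$$

### 1.5.5 Completing the Proof

*Proof of Theorem 1.2.* By Eq. (1.7), we can choose $\kappa$ and $\epsilon_0$ so that $\kappa n<w$. Divide the run, from its beginning, into $E$ maximal intervals, each of which is a single step or has work at most $w$. Any two consecutive intervals have combined work greater than $w$. Thus

$$T\ge E,\qquad\sum_{t\le T}|S_t|\ge w\lfloor E/2\rfloor.\tag{1.15}$$

Lemma 1.8 applies to each interval. For a single step, the graph formed by the active edges is a minor of the graph of the block. For an interval of work at most $w$, the active edges touch at most $w$ vertices.

Initially $\|g\|=\sqrt N$. At the end of the run, Lemmas 1.6 and 1.8 therefore give $\|u\|\le8\cdot4^E\sqrt N$. By Jensen's inequality,

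$$\frac1N\sum_vy^T_{p(v)}\le\frac1N\sum_vY^T_{p(v)}\le\frac{2E+3}{L^2}.$$

All terms of Eq. (1.3) are nonnegative. By Lemma 1.4 and the triangle inequality, the terms along the feeder path from a port $p(v)$ to the open edge sum to at least $1-y_{p(v)}$. Choosing the port of smallest value in each feeder gives

$$U(y^T)\ge\frac NL\Big(1-\frac{2E+3}{L^2}\Big).$$

If $y^T$ is $\epsilon$-accurate, then $U(y^T)\le\epsilon n\le N/(2L)$. Hence $E\ge L^2/4-3/2$. Eqs. (1.7) and (1.15) give the theorem, after decreasing $\kappa$ and $\epsilon_0$ if necessary. □

## 1.6 Comparison with Other Schemes

The hard models are not equally hard for all first-order methods.

**Proposition 1.9.** *On the models of Theorems 1.2 and 1.3, an accelerated gradient method started at zero reaches an $\epsilon$-accurate point with $O(n/\epsilon)$ message updates.*

*Proof.* Take $\tau=2H_{\max}/(\epsilon n)$. The gradient of $F_\tau$ has Lipschitz constant $O(\tau)$. The method of Nesterov (2005) guarantees $F_\tau(y^T)\le F_\tau(y^\circ)+O(\tau\|y^\circ\|^2/T^2)$ for every point $y^\circ$. For $y^\circ\equiv1$ we have $\|y^\circ\|^2=O(n)$ and $F_\tau(y^\circ)\le\epsilon n/2$. So $O(1/\epsilon)$ iterations suffice, each updating $O(n)$ messages. □

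On the other hand, the lower bound extends to several common variants of exact minimization.

**Corollary 1.10.** *Theorem 1.2 remains true if the output is any convex combination of the iterates, and if the run may also use the following steps:*

- *Move a block part of the way toward its exact minimizer.*
- *Move one message part or all of the way toward its MSD update. The update may be computed from outdated values of the other messages, and at any $\tau\in(0,\infty]$, where $\tau=\infty$ denotes the limit of Eq. (1.5).*

*Proof.* Include the undamped block minimizers in the running maxima $Y$. Every new value of a message $h$ is then at most the larger of its previous maximum and the right-hand side of Eq. (1.9). So Eq. (1.9) still holds by induction. The rest of the proof uses only that $Y_h$ is unchanged by steps whose block omits $h$, and that the output is at most $Y$. □

A gradient step of size at most the inverse Lipschitz constant moves each message toward its MSD update without passing it. Such a step is a sequence of steps of the second kind. The work bound therefore also covers plain gradient descent, as well as parallel and asynchronous MSD.

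## 1.7 Discussion

We have shown that the worst-case work of smoothed block minimization on bounded models is $\Theta(n/\epsilon^2)$. This holds for the best possible schedule and temperature sequence, with blocks of treewidth up to $\kappa n$. Larger blocks can reduce the number of steps, but in this range they cannot improve the order of the total work. Since accelerated methods need only $O(n/\epsilon)$ updates on the same models, the gap noted by Meshi et al. (2014) is a property of coordinate minimization itself. Its good performance in practice must come from properties of the instances.

The results have several limits. They concern the accuracy of the dual bound from a zero start, and say nothing about how soon a good assignment can be decoded. The hard models depend on $\epsilon$. The large-block construction uses factors of large constant arity, and we did not try to optimize its constants. Whether tree blocks improve the worst-case rate on pairwise models remains open.

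Finally, the coefficient one half in Eq. (1.5) comes from giving factor and variable entropies the same weight. Schemes that choose a separate weight for each entropy term, or use a different regularizer, are not covered. It would be interesting to know whether such a choice lets exact coordinate minimization reach the accelerated rate.

## Appendix: Proofs of the Local and Spectral Bounds

*Proof of Lemma 1.5.* Put $x_i=(1-s_i)/2$, $|x|=\sum_ix_i$ and $\zeta_i=e^{2\tau y_i}$. The factor marginal is

$$\mu_v(x)\propto\omega_{|x|}\prod_i\zeta_i^{x_i},\qquad\omega_j=e^{-\tau|D-2j|}.$$

The sequence $\omega$ is log-concave. So is the sequence $e_j$ of elementary symmetric polynomials in any positive numbers. We use two standard consequences (see Efron, 1965; Pemantle, 2000).

First, $\operatorname{Cov}(x_i,x_{i'})\le0$ for $i\ne i'$. Summing out the other coordinates gives the weights $W_l=\sum_j\omega_{j+l}\,e_j(\zeta_{\text{others}})$ for $l=x_i+x_{i'}$. Convolution preserves log-concavity, so $W_0W_2\le W_1^2$.

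Second, $\operatorname{Cov}(x_i,|x|)\ge0$. Given $|x|=j$, the odds of $x_i=1$ are $\zeta_ie_{j-1}(\zeta_{-i})/e_j(\zeta_{-i})$, and these are nondecreasing in $j$.

The derivative of an expectation with respect to $y_i$ is $2\tau$ times the covariance with $x_i$. By Eq. (1.4), the first fact shows that $m_\tau$ is nondecreasing. The second shows that adding $\lambda\ge0$ to all $D$ messages cannot increase $\mathbb E[s_h]$. Hence $m_\tau(a+\lambda\mathbf 1)\le m_\tau(a)+\lambda$. The symmetry $s\mapsto-s$ gives $m_\tau(0)=0$.

With $b_i=(a_i-\lambda)_+$, these properties imply $m_\tau(a)\le\lambda+m_\tau(b)$. It remains to bound $m_\tau(b)$. Set $y_h=0$ and $y_{v\setminus h}=b$. Let $I$ be a set of exactly $r$ half-edges of $v$, other than $h$, that contains the support of $b$. Then:

- Each of the $D-r$ half-edges outside $I$ has $\mathbb E[s_i]=\tanh(\tau m_\tau(b))$, by symmetry and Eq. (1.4).
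- Each $i\in I$ has $\mathbb E[s_i]\ge-\tanh(\tau b_i)$, because $m_\tau$ is nonnegative on nonnegative vectors.
- We have $\sum_i\mathbb E[s_i]\le0$. The sum is zero when all messages vanish, and by the second fact it is nonincreasing in each message.

Together these give

$$(D-r)\tanh(\tau m_\tau(b))\le\sum_{i\in I}\tanh(\tau b_i)\le(D-r)\tanh\Big(\frac{\tau\sum_ib_i}{D-r}\Big).$$

The last step pads the sum with $D-2r\ge0$ zeros and uses the concavity of $\tanh$ on $[0,\infty)$. This proves Eq. (1.6). □

*Proof of Lemma 1.7.* Root a tree decomposition of $G$ with bags of size at most $w$. While possible, choose a lowest node whose subtree contains more than $N/50$ vertices that have not been discarded. Add its bag to a set $Q$, and discard all vertices in the subtree. This happens at most 50 times. So $|Q|\le50w\le N/2500$, and every component $C$ of $G-Q$ has at most $N/50$ vertices.

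Write $P_C$ for the coordinate projection onto a set $C$. Entrywise,

$$0\le A_G\le P_QA+AP_Q+\sum_CP_CAP_C.$$

By Eq. (1.8),

$$\|P_QA\|\le d\sqrt{|Q|/N}+2\sqrt d,\qquad\|P_CAP_C\|\le d\,|C|/N+2\sqrt d.$$

Both bounds are at most $d/50+2\sqrt d\le400$. The sum over $C$ is block diagonal, so $\|A_G\|\le1200\le D/8$. □
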